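# Infinitely many hierarchies without a continuous limit: Singular and arbitrary Parisi measures in spin glasses with pair interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Janiš and Klíč solved the Sherrington–Kirkpatrick (SK) model near the critical temperature with any number $K$ of hierarchies and inferred the continuous limit. We study how far this inference extends to zero-field mean-field models with Gaussian pair interactions and inversion-symmetric, finite-state vector spins whose type varies from site to site. We dope the SK model with an arbitrarily small concentration of impurities of unbounded length and dimension. For each fixed $K$, the optimal $K$-level solution keeps its leading SK asymptotics, up to two scale factors independent of $K$. Yet at every temperature $0<T<T_c$ the Parisi measure has a support of zero length and no atom at any positive overlap. Heavy tails are necessary: if the spin length has a finite eighth moment, every nontrivial Parisi measure supported close enough to zero has the usual continuous form. Finally, a probability measure on $[0,1]$ is the Parisi measure of some model of this class, with unit self-overlap and at a prescribed temperature, if and only if its support contains $0$ and omits $1$.

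## I. Introduction

The equilibrium order parameter of a mean-field spin glass is a probability measure on overlaps, the Parisi measure [1]. It has $K+1$ atoms when replica symmetry breaking (RSB) stops after $K$ hierarchies. When no finite $K$ suffices, one usually passes to a smooth order-parameter function.

Janiš and Klíč [2] stressed that this passage needs justification, because an infinite hierarchy need not be continuous. For the zero-field SK model they computed the $K$-level solution to leading order in $\theta=1-T/T_c$. With levels numbered by increasing overlap, its overlaps, breaking parameters and stability parameters are

$$
q_l\simeq\frac{2l+1}{2K+1}\,\theta,\qquad m_l\simeq\frac{4l}{2K+1}\,\theta,\qquad \Lambda_l\simeq-\frac43\,\frac{\theta^2}{(2K+1)^2}. \tag{1}
$$

The levels are equidistant and every finite $K$ is unstable. From this they deduced the continuous limit.

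For the SK model that conclusion is now a theorem, due to Zhou near $T_c$ [3] and to Lopatto at all $0<T<T_c$ [4]. Other structures occur in other models. The Ising pure $p$-spin model has a phase with an isolated atom and an interval [5], and Aronow and Lopatto realized every finite $K$ in Ising mixtures [6]. These supports have finitely many components. Very general order parameters occur in generalized random energy models [7], but there the hierarchy is built into the covariance. We know of no earlier model with a covariance depending only on the scalar-product overlap and a Parisi measure proved to have a singular continuous part.

This paper has two aims. The first is to delimit the passage from Eq. (1) to the continuous limit. We construct a weakly doped SK model whose equilibrium order parameter is a devil's staircase throughout the spin-glass phase (Sec. III). Its $K$-level solutions nevertheless obey Eq. (1), with rescaled amplitudes and with at least the stated instability (Sec. IV). The impurities have heavy-tailed lengths, and a finite eighth moment restores the continuous form near a continuous transition (Sec. V).

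The second aim is to find all order parameters that pair interactions can produce when general symmetric vector spins are admitted. Only two elementary restrictions on the support remain (Sec. VI).

Our impurities act as small random energy models. Adding terms on widely separated scales to create new levels is an idea used earlier by Talagrand [8] and in Ref. [6]. All statements below concern the Parisi variational problem. We do not study convergence of the finite-volume overlap distribution.

## II. Free energy and equilibrium conditions

A *spin type* is a finitely supported probability measure $\pi$ on a sphere of radius $a$ in some $\mathbb R^d$, invariant under $S\to-S$. Radius zero is allowed and represents a vacancy.

A *model* is a countable family of types $\pi_k$ with concentrations $p_k>0$ summing to one. Type $0$ is always an Ising spin $\pm a_0$ with $a_0>0$. We call $c_k=p_ka_k^2$ the *weight* of type $k$, and we require a finite self-overlap $D=\sum_kc_k$.

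The system of size $N$ has $\lfloor p_kN\rfloor$ spins of type $k$ and the Hamiltonian

$$
H_N=\frac1{\sqrt{2N}}\sum_{i,j}S_i\cdot J_{ij}S_j ,
$$

where all entries of the matrices $J_{ij}$ are independent standard Gaussians. Its covariance is $Nq^2/2$, with $q=N^{-1}\sum_iS_i\cdot S_i'$. A single type with $a_0=1$ gives the SK model.

We put $\beta=1/T$ and measure overlaps by $t=\beta^2q$. Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and let $\alpha(t)=\mu([0,t])$. For each type, solve

$$
\partial_t\Phi+\tfrac12\Delta\Phi+\tfrac12\alpha|\nabla\Phi|^2=0,\qquad 
\Phi(t,x)=\ln\!\int e^{S\cdot x-t|S|^2/2}\,d\pi\quad(t\ge\max\operatorname{supp}\mu). \tag{2}
$$

The Parisi formula reads

$$
\lim_{N\to\infty}\frac1N\mathbb E\ln\!\int e^{\beta H_N}\prod_i d\pi(S_i)=\frac{\beta^2D^2}4+\min_\mu\mathcal P(\mu),\qquad
\mathcal P(\mu)=\sum_kp_k\Phi_k(0,0)+\frac{T^2}4\int t^2d\mu . \tag{3}
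$$

It follows from the theorem of Ref. [9] for bounded i.i.d. vector spins, whose covariance is a convex function $\xi$ of the overlap matrix. There the free energy, with half the variance of the Hamiltonian subtracted from the exponent, is an infimum over increasing matrix paths $Q$. The functional is the one-site cascade term with field covariance $\nabla\xi(Q)$, plus $\frac12\int[Q\cdot\nabla\xi(Q)-\xi(Q)]$.

For finitely many rational $p_k$, group $n$ sites into one vector spin and take $\xi(Q)=\beta^2(\operatorname{tr}Q)^2/2n$. The functional then depends only on $t=\beta^2\operatorname{tr}Q/n$, which gives Eq. (3). The general case follows because both sides are continuous in the distance $\sum_k|p_k-p_k'|a_k^2$. For the left side this is Gaussian interpolation, and for the right side it follows from Eq. (8) below.

We next collect the standard calculus of Eq. (2) [10–12]. It applies to any symmetric $\pi$ with $|S|\le a$. The identities follow from Itô's formula for step functions $\alpha$ and extend by continuity in $L^1$.

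In the cascade representation, $\nabla^j\Phi$ is an averaged cumulant of $S$. It is thus a universal combination of averages of tensor products of $j$ spins. Any contraction of such tensors, with $n$ indices in total, has Euclidean norm at most $C_na^n$, independently of $d$ and $\mu$.

Let $W$ be a Brownian motion with filtration $\mathcal F_t$, and set

$$
dX_t=\alpha u_t\,dt+dW_t,\qquad X_0=0,\qquad u_t=\nabla\Phi(t,X_t),\qquad U_j=\nabla^j\Phi(t,X_t).
$$

At a time $M\ge\max\operatorname{supp}\mu$, draw $S$ with probability proportional to $e^{S\cdot X_M-M|S|^2/2}\pi(S)$. We have $du=U_2\,dW$ and $dU_2=-\alpha U_2^2\,dt+U_3\,dW$, so $u_t=\mathbb E[S|\mathcal F_t]$.

The function $g(t)=\mathbb E|u_t|^2$ is jointly continuous in $t$ and $\alpha$, vanishes at $0$, and obeys

$$
g'=\mathbb E\|U_2\|^2,\qquad g''=\mathcal A-2\alpha\mathcal B,\qquad \mathcal A=\mathbb E\|U_3\|^2,\quad \mathcal B=\mathbb E\operatorname{tr}U_2^3 . \tag{4}
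$$

Integrating the equations for $U_2$ and $uu^{\mathsf T}$ from $t$ to $M$ gives

$$
\alpha(t)\operatorname{Cov}(S|\mathcal F_t)\le U_2\le\operatorname{Cov}(S|\mathcal F_t). \tag{5}
$$

In particular $0\le U_2\le a^2$ and $g''\ge-2a^2g'$. Therefore

$$
g'(t)\le e^2a^2\,g(t+a^{-2}),\qquad g'(t)\le a^2\big(\mathbb E|S|^2-g(t)\big). \tag{6}
$$

Symmetry gives $\mathcal A(0)=0$. Itô's formula gives $\mathcal A'=\mathbb E\|U_4\|^2+O(a^2\mathcal A)$ and $|\mathcal A'|+|\mathcal B'|\le Ca^8$.

For a spin type write $\phi(x)=\ln\int e^{S\cdot x}d\pi$ and $\gamma=g/a^2\in[0,1]$. If $\mu$ is supported in $[0,\rho]$ and $t\le\rho$, the contraction bounds yield

$$
\mathcal A'(t)=\|\nabla^4\phi(0)\|^2+O(a^{10}\rho),\qquad \mathcal B(t)=\operatorname{tr}[\nabla^2\phi(0)]^3+O(a^8\rho). \tag{7}
$$

We denote by $A$ and $B$ the averages of these two leading terms over the concentrations $p_k$. Both are positive because of type $0$. In the SK model $A=4$ and $B=1$.

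Finally, define

$$
\Gamma=\sum_kc_k\gamma_k,\qquad F(t)=\Gamma(t)-T^2t,\qquad G(t)=-\int_0^tF .
$$

The first variation of $\Phi(0,0)$ is $\frac12\int g\,\delta\alpha$. Hence

$$
\mathcal P(\tilde\mu)-\mathcal P(\mu)=\frac12\int_0^1d\lambda\int F_{\alpha+\lambda(\tilde\alpha-\alpha)}\,(\tilde\alpha-\alpha)\,dt. \tag{8}
$$

Since $F<0$ beyond $\beta^2D$, we may minimize over measures on $[0,\beta^2D]$.

Each $\Phi_k(0,0)$ is convex in $\alpha$, being the supremum of $\mathbb E[\Phi_k(M,W_M+\int\alpha v)-\frac12\int\alpha|v|^2]$ over adapted controls $v$. The Ising term is strictly convex [11]. There is therefore a unique minimizer, the Parisi measure, characterized by

$$
\operatorname{supp}\mu\subset\operatorname{argmin}G. \tag{9}
$$

In particular $F=0$ on its support. The stability parameters of Ref. [2] are the values at the atoms of $\Lambda(t)=1-\beta^2\sum_kp_kg_k'(t)$.

Every Parisi measure satisfies

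$$
0\in\operatorname{supp}\mu,\qquad \max\operatorname{supp}\mu<\beta^2D. \tag{10}
$$

The second property holds because $\gamma_0<1$. For the first, suppose that the support starts at $v>0$. By Eq. (4), $F$ is strictly convex on $[0,v]$, and it vanishes at both ends. Then $G(v)>G(0)$, contrary to Eq. (9).

## III. Doped SK model with a singular order parameter

A *cubic spin* is uniform on the $2d$ vectors $\pm ae_1,\dots,\pm ae_d$. Define its entropy parameter $s$ and its freezing point $t_s$ by

$$
\ln(2d)=sa^2,\qquad t_s=\inf\{t:\alpha(t)^2t\ge2s\}\ge 2s .
$$

For a long cubic spin, $\gamma$ is nearly a unit step at $t_s$, whatever the order parameter.

**Lemma 1.** *Fix $s,M_0,\eta>0$ with $\eta\le 2s$. There are $c,C>0$ such that, for every $d$ and every $\mu$ supported in $[0,M_0]$,*

$$
\gamma(t_s-\eta)\le Ce^{-ca^2},\qquad 1-\gamma(t_s+\eta)\le Ce^{-ca^2}.
$$

The proof is in Appendix A.

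Fix a small $\varepsilon>0$ and put $\delta_0=1$. We add impurities in generations $j=1,2,\dots$. Given the earlier generations, choose $\delta_j>0$ so small that

$$
j\sqrt{\delta_j}\le3^{-j}\min(\varepsilon,\delta_{j-1}^2),\qquad 1+\sum_{\text{earlier impurities}}p_ka_k^6\le\delta_j^{-1/4}. \tag{11}
$$

Generation $j$ contains one cubic type for each $s\in\delta_j\mathbb Z\cap[1/j,j]$, each of weight $\delta_j^{3/2}$. By Lemma 1 we can choose its dimensions so large that

$$
a\ge\delta_j^{-1},\qquad d\ge a^{100},\qquad \gamma(t_s-\delta_j^2)\le a^{-100},\qquad 1-\gamma(t_s+\delta_j^2)\le a^{-100} \tag{12}
$$

for all $\mu$ supported in $[0,j]$. For such $\mu$ we have in particular $\gamma(s)\le a^{-100}$.

Generation $j$ has total weight at most $j\sqrt{\delta_j}\le3^{-j}\varepsilon$. All later generations together have weight at most $\delta_j^2$. The remaining sites carry Ising spins of unit length.

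The impurities thus have total concentration and total weight below $\varepsilon$. The entropy per site, $\sum_kp_k\ln(2d_k)$, is finite. The model does not depend on temperature. Put

$$
T_c^2=\sum_kp_ka_k^4/d_k=1+O(\varepsilon).
$$

**Theorem 1.** *For small enough $\varepsilon$, the Parisi measure of this model is the point mass at zero exactly when $T\ge T_c$. For every $0<T<T_c$, its support has Lebesgue measure zero and it has no atom in $(0,\infty)$. Its restriction to positive overlaps is therefore nonzero and singular continuous.*

*Proof. The critical temperature.* Take $\alpha\equiv1$. For an impurity of generation $j$, the bound $g''\le\mathcal A\le Ca^8t$ gives $\gamma(t)\le\gamma'(0)t+Ca^6t^3$. Use this for $t\le a^{-6}$, use $\gamma\le a^{-100}$ for $a^{-6}\le t\le s$, and use $\gamma\le1$ for $t\ge s$. Together they give

$$
\gamma(t)\le\gamma'(0)t+Cj^2\min(t^2,1).
$$

For the Ising host, $g_0'=\mathbb E\cosh^{-4}X_t<1$ when $t>0$, and $g_0''(0)=-2$. Hence $g_0(t)\le t-c\min(t^2,1)$. Since $g_k'(0)=a_k^4/d_k$, summation gives, for small $\varepsilon$,

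$$
\Gamma(t)<T_c^2\,t\qquad(t>0,\ \alpha\equiv1). \tag{13}
$$

Thus Eq. (9) holds for $T\ge T_c$. For $T<T_c$, finitely many types already make $F$ positive near zero, so it fails.

*Atoms.* Let $\mu$ now be the Parisi measure. Equation (12) applies to it for all large $j$.

Suppose that $\mu$ has an atom at $t>0$. Then $t_s=t$ for a whole interval of values of $s$, so every late generation has a type that freezes at $t$. With $\eta=\delta_j^2$ we obtain

$$
0\le G(t+2\eta)+G(t-2\eta)-2G(t)=4T^2\eta^2-\int_0^{2\eta}[\Gamma(t+r)-\Gamma(t-r)]\,dr\le4T^2\eta^2-\tfrac12\eta\,\delta_j^{3/2}.
$$

The right side is negative for large $j$, a contradiction.

*Length of the support.* Suppose that the support has positive measure. It then has a Lebesgue density point $t_*>0$ at which $\alpha$ is differentiable. By Eq. (10), $\alpha(t_*)>0$, so $\sigma(t)=\alpha(t)^2t/2$ has a derivative $\sigma'>0$ there. Consequently

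$$
t_s=t_*+\frac{s-\sigma(t_*)}{\sigma'}+o(|s-\sigma(t_*)|).
$$

In generation $j$, select the type whose $s$ is closest to $\sigma(t_*)$. Call its freezing point $z$, and put $\ell=\delta_j/(10\sigma')$. For large $j$ we have $|z-t_*|=O(\ell)$. Since $t_s$ is monotone in $s$, all other freezing points of that generation lie at least $5\ell$ from $z$.

By density, the support contains points

$$
x_1\in[z-4\ell,z-3\ell],\qquad x_2\in[z-2\ell,z-\ell],\qquad x_3\in[z+\ell,z+2\ell].
$$

Consider the functional

$$
\mathcal Lf=f(x_3)-f(x_2)-\frac{x_3-x_2}{x_2-x_1}\,[f(x_2)-f(x_1)].
$$

It has bounded coefficients and annihilates affine functions. Because $\Gamma=T^2t$ on the support, $\mathcal L\Gamma=0$. The contributions to $\mathcal L\Gamma$ are:

- $(1-o(1))\delta_j^{3/2}$ from the selected type, by Eq. (12);
- $O(\delta_j^{100})$ from the rest of generation $j$, by Eq. (12);
- $O(\delta_j^{7/4})$ from the host and earlier generations, by Eq. (11) and $|g''|\le Ca^6$;
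- $O(\delta_j^2)$ from later generations, by their total weight.

Their sum is positive for large $j$, again a contradiction. ∎

## IV. Solutions with K hierarchies near the critical temperature

We now show that the leading asymptotics at fixed $K$ do not detect this singular structure. For a cubic spin, $\operatorname{tr}[\nabla^2\phi(0)]^3=a^6/d^2$ and $\|\nabla^4\phi(0)\|^2=a^8(d^{-1}-3d^{-2}+6d^{-3})$. By Eq. (12), the constants

$$
\lambda_q=T_c^4/B,\qquad \lambda_m=AT_c^2/(4B^2)
$$

are both $1+O(\varepsilon)$.

**Theorem 2.** *In the model of Theorem 1, fix $K\ge0$ and let $\mu$ minimize $\mathcal P$ among measures with at most $K+1$ atoms. For small $\theta=1-T/T_c>0$, it has exactly $K+1$ atoms $t_0<\dots<t_K$. Put $q_l=T^2t_l$, and for $l\ge1$ let $m_l$ be the value of $\alpha$ on $(t_{l-1},t_l)$. Then, as $\theta\downarrow0$,*

$$
q_l=\lambda_q\frac{2l+1}{2K+1}\theta+o(\theta),\qquad m_l=\lambda_m\frac{4l}{2K+1}\theta+o(\theta),\qquad \Lambda(t_l)\le-\frac43\frac{\lambda_m\theta^2}{(2K+1)^2}+o(\theta^2).
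$$

*Proof.* Constants may depend on $K$. Vary the positions and masses of the atoms in Eq. (8). This shows that $F$ vanishes at each atom and has zero integral between consecutive atoms.

Let $\rho$ be the largest atom. It is positive, because moving the point mass at zero slightly to the right lowers $\mathcal P$ when $T<T_c$. Since $\mathcal P(\mu)\le0$, uniqueness at $T_c$ forces $\mu$ to converge to the point mass at zero. Then $F(\rho)=0$ and Eq. (13) imply $\rho\to0$.

*Removal of long spins.* Let $F_0$ be $F$ with only the types $a\le\rho^{-1/20}$ retained. Consider any measure supported in $[0,2\rho]$. An omitted type with $s\ge2\rho$ has $\gamma(2\rho)\le a^{-100}\le\rho^5$. Types with $s<2\rho$ belong to generations $j>1/(2\rho)$, whose total weight is exponentially small in $1/\rho$. Equations (4) and (7) therefore give, uniformly on $[0,2\rho]$,

$$
F=F_0+O(\rho^5),\qquad F_0''=(A+o(1))\,t-(2B+o(1))\,\alpha(t). \tag{14}
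$$

*Size of the parameters.* Between consecutive atoms $u<v$ of $\mu$,

$$
\int_u^v(t-u)(v-t)F_0''\,dt=(v-u)[F_0(u)+F_0(v)]-2\int_u^vF_0=O\big(\rho^5(v-u)\big).
$$

If $v-u\ge\rho^2$, Eq. (14) then forces $\alpha=O(\rho)$ on this interval. There are at most $K$ shorter intervals, so $\int_0^\rho\alpha=O(\rho^2)$.

Call a measure *admissible* if it is supported in $[0,R]$ with $R=\rho+O(\rho^2)$ and $\int_0^R\alpha=O(\rho^2)$. Its mean is then $\bar t=\rho+O(\rho^2)$.

For a retained type put $y=\Delta\Phi(0,0)$. Cubic symmetry gives $g'(0)=y^2/d$, and Eq. (4) gives $g'(t)-g'(0)=O(a^8\rho^2)$ on $[0,R]$. Integrating $\frac d{dt}\mathbb E\operatorname{tr}U_2=-\alpha g'$, we find

$$
y=a^2-\int(1-\alpha)g'\,dt=a^2-\bar t\,y^2/d+O(a^8\rho^3).
$$

Iteration gives $y^2/d=a^4/d-2a^6\bar t/d^2+5a^8\bar t^{\,2}/d^3+O(a^{10}\rho^3)$. Summing over retained types,

$$
F_0'(0)=T_c^2-T^2-2B_\rho\bar t+C_\rho\bar t^{\,2}+o(\rho^2). \tag{15}
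$$

Here $B_\rho\to B$ and $C_\rho=O(1)$ do not depend on the admissible measure.

For $\mu$ itself, $F(\rho)=0$ and Eq. (14) give $F_0'(0)=O(\rho^2)$. It follows that

$$
\rho=T_c^2\theta/B+o(\theta). \tag{16}
$$

Equations (14) and (15) now provide a single number $e_0=O(\rho^2)$ such that every admissible measure satisfies, on $[0,R]$,

$$
F_0'(t)=e_\alpha(t)+o(\rho^2),\qquad e_\alpha(t)=e_0+\frac A2t^2+2B\Big(\rho-\bar t-\int_0^t\alpha\Big). \tag{17}
$$

*Reduction to least squares.* The function $e_\alpha$ is affine in $\alpha$, and $e_{\tilde\alpha}-e_\alpha=2B\int_t^\infty(\tilde\alpha-\alpha)$. Two admissible measures satisfy $\|\tilde\alpha-\alpha\|_1=O(\rho^2)$. Inserting Eq. (17) into Eq. (8) and integrating by parts gives

$$
\mathcal P(\tilde\mu)-\mathcal P(\mu)=\frac1{8B}\int_0^\rho\big(e_{\tilde\alpha}^2-e_\alpha^2\big)\,dt+o(\rho^5). \tag{18}
$$

Write $e_\alpha(\rho x)=A\rho^2[x^2/2-w(x)]$, so that $w'(x)=2B\alpha(\rho x)/(A\rho)$. The even extension of $w$ to $[-1,1]$ has at most $2K+1$ linear pieces.

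On an interval of length $\ell$, the best linear approximation to $x^2/2$ has squared $L^2$ error $\ell^5/720$. Its slope is the midpoint of the interval, and its residual at both ends is $\ell^2/12$. By strict convexity of $\ell^5$, the total error has a unique minimizer $w_*$. It has $2K+1$ pieces of length $2/(2K+1)$ and is continuous.

An admissible measure with $K+1$ atoms realizes $w_*$, except on an interval of length $O(\rho)$ next to $x=1$. Indeed, the knots and slopes of $w_*$ fix the lower atoms and the masses. A shift of the top atom by $O(\rho^2)$ adjusts $\bar t$, and with it the additive constant.

By Eq. (18) and the minimality of $\mu$, the error of $w$ exceeds that of $w_*$ by at most $o(1)$. Hence $w$ has $2K+1$ pieces, and its knots and linear coefficients converge to those of $w_*$. Thus

$$
\frac{t_l}\rho\to\frac{2l+1}{2K+1},\qquad \frac{2Bm_l}{A\rho}\to\frac{2l}{2K+1},\qquad \frac{e_\alpha(t_l)}{A\rho^2}\to\frac1{3(2K+1)^2}.
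$$

The omitted $g_k'$ are nonnegative, so $\Lambda\le-\beta^2F_0'$. Equation (16) completes the proof. ∎

## V. A sufficient condition for the continuous limit

The preceding example needs heavy tails. The next statement extends the near-critical picture proved for the SK model in Ref. [3]. For scalar spins with reflection symmetry, this picture was derived from a fourth-order expansion in Ref. [13].

**Theorem 3.** *Suppose that $\sum_kp_ka_k^8<\infty$. There is $\rho_0>0$ with the following property. If, at any temperature, the largest support point $\rho$ of the Parisi measure lies in $(0,\rho_0]$, then the measure consists of an atom at $\rho$ and a density on $[0,\rho)$. The density is $A/(2B)+o(1)$, uniformly as $\rho\to0$.*

*Proof.* Let $\mathcal A$ and $\mathcal B$ now denote the sums over types, weighted by $p_k$. By Eq. (7) and dominated convergence, on $[0,\rho]$ we have

$$
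\mathcal A(0)=0,\qquad\mathcal A'=A+o(1),\qquad \mathcal B=B+o(1),\qquad \mathcal B'=O(1).
$$

Suppose that the support has a gap $(u,v)$. By Eq. (9), $F(u)=F(v)=0$, $\int_u^vF=0$, and $F'(u),F'(v)\le0$.

The first two conditions give $F$ three zeros. So $F''=\mathcal A-2\alpha\mathcal B$ vanishes somewhere in the gap, and the constant value of $\alpha$ there is $O(\rho)$. Hence $F'''=A+o(1)>0$ on the gap. The strictly convex function $F'$ is then negative inside it, contrary to $F(u)=F(v)$.

By Eq. (10), the support is $[0,\rho]$. There $F\equiv0$, so $\alpha=\mathcal A/(2\mathcal B)$ on $[0,\rho)$. This gives the stated density and leaves mass $1-O(\rho)$ at $\rho$. ∎

## VI. Models with a prescribed order parameter

We now allow all the spin types of Sec. II. Conditions (10) then turn out to be the only restrictions.

**Theorem 4.** *Fix $T>0$. A probability measure on overlaps $q\in[0,1]$ is the Parisi measure at temperature $T$ of some model with $D=1$ if and only if its support contains $0$ and does not contain $1$.*

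The model depends on both the measure and $T$. Examples include the infinite discrete hierarchy with mass $2^{-j}$ at $q=2^{-j}$, $j\ge1$, the Cantor measure on $[0,\frac12]$, and measures whose atoms are dense in $[0,\frac12]$.

Necessity is Eq. (10). For sufficiency, let $\mu$ be the given measure in the variable $t$. Put $\rho=\max\operatorname{supp}\mu<\beta^2$ and $M=\beta^2+1$. With $\mu$ fixed, $\Gamma$ is linear in the weights. We will choose them so that $\Gamma'=T^2$ almost everywhere on $[0,\rho]$.

The compact sets

$$
I_n=\{z\in[1/n,\rho]:\ |\alpha(t)-\alpha(z)|\le n|t-z|\ \text{ for all }t\ge0\}
$$

cover almost all of $[0,\rho]$, because $\alpha$ is differentiable almost everywhere. Appendix B supplies the building blocks.

**Lemma 2.** *For each $n$ there are $c,C>0$ with the following property. For all large $L$ and all $z\in I_n$, there are spin types of arbitrarily large radius such that*

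$$
\gamma'(t)\le CLe^{-cL^2(t-z)^2}\quad(0\le t\le M),\qquad \gamma(M)=1-o(1).
$$

*The $o(1)$ refers to $L\to\infty$ and is uniform in $z$.*

*Proof of Theorem 4.* We use an exhaustion argument, in the spirit of decompositions of positive functions into sums of Poisson kernels [14]. Fix $\lambda\in(T^2\rho,1)$.

*One step.* Let $r$ be a positive continuous function on $[0,M]$, and suppose that $I_n$ has positive measure. In each cell $[i/L,(i+1)/L)$ that meets $I_n$, choose a point $z_i\in I_n$. Give the corresponding type from Lemma 2 the weight $c_i=b_n\int_{I_n\cap\text{cell}}r$, and put $h=\sum_ic_i\gamma_i'$.

The sums $\sum_ie^{-cL^2(t-z_i)^2}$ are bounded, and $r$ is uniformly continuous and bounded below. We can therefore fix $b_n>0$, independently of $r$, so that $h\le r/2$ for all large $L$.

As $L\to\infty$, $h$ tends to zero off the compact set $I_n$, while $\int_0^Mh$ tends to the total weight $b_n\int_{I_n}r$. By dominated convergence, for large $L$,

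$$
h\le r/2,\qquad \int_{I_n}h\ge\lambda\sum_ic_i=\lambda b_n\int_{I_n}r. \tag{19}
$$

We also have *inert* types, of arbitrarily large radius and with $\gamma'$ arbitrarily small on $[0,M]$. Long cubic spins with $2s>M+2$ are inert, by Lemma 1 and Eq. (6).

*Iteration.* At each stage let $r=T^2-\sum c_k\gamma_k'$, where the sum runs over the types chosen so far. Define the reserve

$$
\Delta=1-\sum c_k-\lambda^{-1}\int_0^\rho r .
$$

Start with Ising spins of concentration $1/4$, so short that $r>0$ on $[0,M]$ and $\Delta>0$.

Run through a sequence of indices $n$ in which each integer appears infinitely often. At each stage, first add the types of Eq. (19), unless $I_n$ is null. This keeps $r$ positive and does not lower $\Delta$. Then add an inert type of weight $\Delta/2$, chosen so that $r$ stays positive.

Each visit to $n$ multiplies $\int_{I_n}r$ by at most $1-\lambda b_n$. Hence $r$ decreases to zero almost everywhere on $[0,\rho]$. The reserves are positive and satisfy

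$$
\Delta_{j+1}\le\tfrac12\Delta_j+\lambda^{-1}\int_0^\rho(r_j-r_{j+1}),
$$

so they tend to zero. The weights therefore sum to $D=1$. Choose the radii so large that the added concentrations $c_k/a_k^2$ sum to less than $3/4$, and fill the rest with vacancies.

By monotone convergence, $F=0$ on $[0,\rho]$ and $F\le0$ on $[\rho,M]$. Beyond $M$ we have $F\le1-T^2t<0$. Thus Eq. (9) holds, and $\mu$ is the Parisi measure. ∎

## VII. Conclusions

Equidistant levels and an instability at every finite $K$ do not by themselves imply a continuous order parameter with a density. The doped model has both properties near $T_c$. Still, its Parisi measure has a support of zero length at every $0<T<T_c$, and it has no atom at the largest overlap. The limits $\theta\to0$ and $K\to\infty$ thus give different answers about the type of the measure when taken in different orders.

Some control of the single-site distribution is needed to exclude this behavior. A finite eighth moment of the spin length suffices near a continuous transition. A finite second moment does not, even together with finite entropy per site. We have not determined the critical moment between two and eight.

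With only a finite self-overlap, the alternative raised in Ref. [2] occurs in its strongest form: every measure compatible with Eq. (10) is an equilibrium order parameter. Our constructions use spins of unbounded length and dimension, so they do not decide whether such measures occur in homogeneous Ising models.

## Appendix A: Freezing of a cubic spin

We prove Lemma 1. For $\alpha\equiv1$ it is the classical sharp threshold for decoding orthogonal signals in Gaussian noise. The point here is uniformity in $\alpha$. It suffices to treat large $a$.

Put $M=\max(2s,M_0)+\eta$ and $m=\sqrt{2s/t_s}\ge\sqrt{2s/M}$. We have $\alpha\le m$ before $t_s$ and $\alpha\ge m$ after it. Therefore $f(t)=\sqrt{2st}+\frac12\int_t^M\alpha$ satisfies

$$
f(t_s)-f(t)\ge\tfrac m2\big(\sqrt t-\sqrt{t_s}\big)^2. \tag{A1}
$$

Let $P_t(S')=\mathbb P(S=S'|\mathcal F_t)$ and $V=\Phi(0,0)+a^2M/2+\ln(2d)$. Itô's formula for $\Phi(t,X_t)$ gives the pathwise identity

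$$
V+\int_0^Mu\cdot dW=S\cdot W_M-\ln P_M(S)+\int_0^M\alpha\,\big(S\cdot u-\tfrac12|u|^2\big)\,dt. \tag{A2}
$$

Compare Eq. (2) with its linear solutions on $[t_s,M]$, and with the heat equation on $[0,t_s]$. This gives

$$
V\ge\mathbb E\max_{S'}S'\cdot W_{t_s}+\frac{a^2}2\int_{t_s}^M\alpha=a^2\,[f(t_s)-o(1)]. \tag{A3}
$$

Fix a small $\kappa>0$. Call an event *typical* if it fails with probability at most $Ce^{-ca^2}$, where $c,C$ may also depend on $\kappa$. Typically,

$$
\Big|\int_0^M u\cdot dW\Big|\le\kappa a^2,\qquad S'\cdot W_t\le a^2\big(\sqrt{2st}+\kappa\big)\quad\text{for all }S'\text{ and }t\le M. \tag{A4}
$$

The first bound uses $|u|\le a$. For the second, take a time grid on which $\sqrt{2st}$ advances by at most $\kappa/2$. Then apply the Brownian maximal inequality and a union bound over the $e^{sa^2}$ states.

Let $\tau(S')$ be the first time that $P_t(S')\ge e^{-\kappa a^2}$, capped at $M$, and put $\tau=\tau(S)$. Doob's inequality gives $\sum_{S'}\mathbb P(\tau(S')<M)\le e^{\kappa a^2}$. For nonnegative $\mathcal F_M$-measurable variables $Z(S')$,

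$$
\mathbb E\,[Z(S)/P_M(S)]=\sum_{S'}\mathbb EZ(S').
$$

We apply this identity and Markov's inequality twice. Both times we use that $-\ln P_M\ge0$ and that the coefficient of the Brownian term in the exponent is at most one.

First take $Z=\mathbf 1\{\tau(S')<M\}\exp[\sqrt\kappa\,S'\cdot(W_M-W_{\tau(S')})]$. The sum is at most $e^{\kappa a^2(1+M/2)}$. So typically, if $\tau<M$,

$$
S\cdot(W_M-W_\tau)-\ln P_M(S)\le(2+M/2)\sqrt\kappa\,a^2 .
$$

Next take $Z=\exp[\sqrt{2s/M}\,S'\cdot W_M]$. The sum equals $e^{2sa^2}$. So typically

$$
S\cdot W_M-\ln P_M(S)\le a^2\big(\sqrt{2sM}+\kappa\sqrt{M/2s}\big).
$$

This covers the case $\tau=M$. With Eq. (A4), in both cases the first two terms on the right of Eq. (A2) sum to at most $a^2[\sqrt{2s\tau}+O(\sqrt\kappa)]$.

Before $\tau$ we have $S\cdot u_t\le a^2P_t(S)\le a^2e^{-\kappa a^2}$. After $\tau$ we write $S\cdot u-\frac12|u|^2=\frac12(a^2-|S-u|^2)$. Equations (A2)–(A4) then show that typically

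$$
f(t_s)-f(\tau)+\frac1{2a^2}\int_\tau^M\alpha\,|S-u_t|^2dt\le C'\sqrt\kappa ,
$$

where $C'$ depends only on $s$ and $M$. Choose $\kappa$ small and put $I=[t_s+\eta/2,t_s+\eta]$. By Eq. (A1), typically

$$
|\tau-t_s|<\eta/2,\qquad \int_I|S-u_t|^2dt<\tfrac12a^2|I|. \tag{A5}
$$

At $t=t_s-\eta$ we obtain $\gamma(t)=a^{-2}\mathbb E\,S\cdot u_t\le e^{-\kappa a^2}+\mathbb P(\tau\le t)$. This is the first claim.

Distinct states have squared distance at least $2a^2$, so at most one state satisfies the second inequality of Eq. (A5). Hence there is an $\mathcal F_{t_s+\eta}$-measurable state $\hat S$ that typically equals $S$. Conditional expectation minimizes the squared error, so $1-\gamma(t_s+\eta)\le4\,\mathbb P(\hat S\ne S)$. ∎

## Appendix B: Spins with a localized response

We prove Lemma 2. We first obtain the estimate for a scalar spin of variable length, and then pass to a spin on a sphere. Put $m=\alpha(z)\ge\alpha(1/n)>0$. In the first three steps, constants depend only on $n$, $\mu$ and $M$.

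*A three-state spin.* Define $b(t)=mz+\frac12\int_z^t\alpha$. Then

$$
0\le b(t)-\tfrac m2(z+t)\le\tfrac n4(t-z)^2. \tag{B1}
$$

Let $y_\pm=\pm Lx-L^2b(t)$ and $\Psi_\omega=\omega^{-1}\ln(1+e^{\omega y_+}+e^{\omega y_-})$. For $t\ge\rho$, the quantity $b(t)-t/2$ is constant. We can therefore choose a symmetric prior on $\{0,\pm L\}$ for which $\Phi=\Psi_1$ at those times, after dropping an additive constant.

Applied to $\Psi_\omega$, the left side of Eq. (2) equals $(\omega-\alpha)/2$ times a variance. Comparison gives

$$
\Psi_1\le\Phi(t,\cdot)\le\Psi_{\alpha(t)} .
$$

The solution increases with $\alpha$. The same comparison for $\max(\alpha,m)$ thus gives, at all times,

$$
0\le\Phi(t,x)\le\big(L|x|-\tfrac12L^2m(z+t)\big)^++m^{-1}\ln3. \tag{B2}
$$

Put $\nu(t)=b(t)/t$. Choose $\eta>0$ so that $\alpha$ and $\nu$ lie in $[0.9m,1.1m]$ on the window $|t-z|\le2\eta$, and so that this window lies in $[z/2,M]$. By symmetry we consider $x\ge0$ and write $y=y_+$.

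In the window, $0\le\Phi-y^+\le Ce^{-\alpha|y|}$. Convexity then gives

$$
\big|\Phi_x/L-\mathbf 1\{y>0\}\big|\le Ce^{-\alpha|y|}. \tag{B3}
$$

Over a unit interval in $y$ we therefore have $\int\Phi_{xx}dx\le CLe^{-\alpha|y|}$. Since $\Phi_{xx}\ge0$ and $|\Phi_{xxx}|\le CL^3$, this implies $\Phi_{xx}\le CL^2e^{-\alpha|y|/2}$. Over the same interval, $\int\Phi_{xx}^2dx\le CL^3e^{-3\alpha|y|/2}$.

By Girsanov's theorem, the density of $X_t$ is

$$
p(t,x)=\frac{e^{-x^2/2t}}{\sqrt{2\pi t}}\;\mathbb E\Big[\exp\Big(\alpha(t)\Phi(t,x)-\int_{[0,t]}\Phi(r,W_r)\,\mu(dr)\Big)\,\Big|\,W_t=x\Big]. \tag{B4}
$$

*Upper bound.* Put $J(t)=b(t)^2/2t$. Equation (B1) gives $J(t)\ge J(z)+m^2(t-z)^2/8t$. Since $\Phi\ge0$, in the window we have

$$
p(t,x)\le Ce^{-L^2J(t)}e^{\alpha y^+-\nu y}.
$$

Sum over unit intervals in $y$. Because $3\alpha/2-\nu\ge m/4$, we obtain $g'(t)\le CL^3e^{-L^2J(t)}$ throughout the window.

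At $t_-=z-\eta$ we have $\alpha<\nu<2\alpha$, and at $t_+=z+\eta$ we have $\nu<\alpha$. These inequalities hold with uniform margins. The same summation, with Eqs. (B3) and (5), gives

$$
g(t_-)\le CLe^{-L^2J(t_-)},\qquad v-g(t_+)\le CLe^{-L^2J(t_+)}, \tag{B5}
$$

where $v=\mathbb ES^2$ refers to the joint law of $(X,S)$. Outside the window we apply Eq. (6) to Eq. (B5). Altogether,

$$
g'(t)\le CL^3e^{-L^2J(z)}e^{-cL^2(t-z)^2}\qquad(0\le t\le M). \tag{B6}
$$

*Lower bound.* Let $|t-z|\le1/L$, so that $L^2J(t)\le L^2J(z)+C$. By Eq. (B3), there is a constant $Y$ such that $\Phi_x$ rises by at least $L/2$ across $|y|\le Y$.

For such $x$, the bridge in Eq. (B4) has mean $xr/t$ and variance at most $t-r$. By Eqs. (B1) and (B2), with $\zeta$ a standard Gaussian,

$$
\mathbb E[\Phi(r,W_r)\,|\,W_t=x]\le C+\mathbb E\big(L\sqrt{t-r}\,|\zeta|-cL^2(t-r)\big)^+\le C+\frac1{4c}.
$$

Jensen's inequality gives $p(t,x)\ge ce^{-L^2J(z)}$. By Cauchy–Schwarz, $\int\Phi_{xx}^2dx\ge cL^3$ across $|y|\le Y$. Hence $g'(t)\ge cL^3e^{-L^2J(z)}$, and integration in $t$ gives $v\ge cL^2e^{-L^2J(z)}$. With Eqs. (B5) and (B6),

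$$
g'(t)/v\le CLe^{-cL^2(t-z)^2},\qquad g(M)/v=1-o(1). \tag{B7}
$$

*Passage to a sphere.* Now fix $L$ and $z$; constants may depend on them. Put $v'=(1+1/L)v$.

Take a vector of $Q$ independent three-state spins. Equation (2) factorizes, and the function $g$ is replaced by $Qg$. By Hoeffding's inequality, the event $\Omega=\{|S|^2\le Qv'\}$ fails with probability at most $e^{-cQ}$ under the joint law of $(X,S)$.

Restrict the prior to $\Omega$. Then append to $S$ the vector $\pm\ell(S)e_j\in\mathbb R^{d'}$, where $\ell(S)^2=Qv'-|S|^2$ and the sign and $j$ are uniform. After normalization, this is a spin type of radius $\sqrt{Qv'}$.

Let $\tilde\Phi$ be its solution with the normalizing constant omitted. Regard the product solution $\Phi$ as a function on the same space, independent of the extra coordinates $x'$. The appended vector multiplies the terminal weight of $S$ by

$$
\frac1{d'}\sum_{j=1}^{d'}e^{-M\ell(S)^2/2}\cosh\big(\ell(S)x_j'\big). \tag{B8}
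$$

This factor has Gaussian mean one. Jensen's inequality in the cascade representation therefore gives $\tilde\Phi(0,0)\le\Phi(0,0)$.

Along the diffusion $X$ of $\Phi$, the extra coordinates are Brownian. As $d'\to\infty$, factor (B8) tends to one in $L^2$, stays bounded below, and has gradient tending to zero in $L^2$. Thus $(\Phi-\tilde\Phi)(M,X_M)$ tends in $L^1$ to $-\ln\mathbb P(\Omega|\mathcal F_M)$.

This limit has exponentially small mean in $Q$. When $\mathbb P(\Omega|\mathcal F_M)\ge\frac12$, it is at most $2\mathbb P(\Omega^c|\mathcal F_M)$. The opposite event has probability at most $2e^{-cQ}$. On it we use the bound $-\ln\mathbb P(S=0|\mathcal F_M)$, whose second moment is $O(Q^2)$.

Conditioning on $\Omega$ changes the posterior mean of $S$ by at most $C\sqrt Q\,\mathbb P(\Omega^c|\mathcal F_M)$. For sufficiently large $d'$ we therefore have

$$
\mathbb E(\Phi-\tilde\Phi)(M,X_M)\le Ce^{-cQ},\qquad \mathbb E|\nabla\Phi-\nabla\tilde\Phi|^2(M,X_M)\le Ce^{-cQ}. \tag{B9}
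$$

Itô's formula for $\tilde\Phi-\Phi$ now gives

$$
\frac12\,\mathbb E\int_0^M\alpha\,|\nabla\tilde\Phi-\nabla\Phi|^2(t,X_t)\,dt=(\tilde\Phi-\Phi)(0,0)+\mathbb E(\Phi-\tilde\Phi)(M,X_M)\le Ce^{-cQ}.
$$

Since $\alpha^2\le\alpha$, this bounds the relative entropy of the laws of the two diffusions $X$ and $\tilde X$. By Pinsker's inequality, they are exponentially close in total variation.

Finally,

$$
\tilde g(t)=\sup_f\mathbb E\big[2f\cdot\nabla\tilde\Phi(M,\tilde X_M)-|f|^2\big],
$$

where $f$ ranges over functions of the path up to time $t$ with $|f|\le C\sqrt Q$. The same formula holds for $Qg(t)$. Together with Eq. (B9), this gives $|\tilde g-Qg|\le Ce^{-cQ}$ on $[0,M]$, with a smaller $c$.

Both second derivatives are $O(Q^3)$ by Eq. (4), so the first derivatives are exponentially close as well. As $Q\to\infty$, $\tilde\gamma=\tilde g/(Qv')$ therefore converges to $g/v'$ in $C^1[0,M]$. Equation (B7) proves the lemma. ∎

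## References

[1] G. Parisi, J. Phys. A **13**, L115 (1980); M. Talagrand, Ann. Math. **163**, 221 (2006).

[2] V. Janiš and A. Klíč, *Hierarchical solutions of the Sherrington-Kirkpatrick model: Exact asymptotic behavior near the critical temperature*, arXiv:cond-mat/0512450.

[3] Y. Zhou, *Existence of full replica symmetry breaking for the Sherrington-Kirkpatrick model at low temperature*, arXiv:2504.00269.

[4] P. Lopatto, *Full replica symmetry breaking in the Sherrington-Kirkpatrick model*, arXiv:2607.11756.

[5] Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass II*, arXiv:2608.06523.

[6] P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.

[7] B. Derrida, J. Physique Lett. **46**, L401 (1985); A. Bovier and I. Kurkova, Ann. Inst. H. Poincaré Probab. Statist. **40**, 481 (2004).

[8] M. Talagrand, *Multiple levels of symmetry breaking*, Probab. Theory Relat. Fields **117**, 449 (2000).

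[9] H.-B. Chen, *Self-overlap correction simplifies the Parisi formula for vector spins*, Electron. J. Probab. **28** (2023), Theorem 1.1; restated in arXiv:2311.09880, Eqs. (1.3)–(1.7).

[10] A. Auffinger and W.-K. Chen, *On properties of Parisi measures*, Probab. Theory Relat. Fields **161**, 817 (2015).

[11] A. Auffinger and W.-K. Chen, *The Parisi formula has a unique minimizer*, Commun. Math. Phys. **335**, 1429 (2015).

[12] A. Jagannath and I. Tobasco, *A dynamic programming approach to the Parisi functional*, Proc. Amer. Math. Soc. **144**, 3135 (2016).

[13] T. I. Schelkacheva, E. E. Tareyeva, and N. M. Chtchelkatchev, *Full versus first stage replica symmetry breaking in spin glasses*, arXiv:1005.4923.

[14] W. K. Hayman and T. J. Lyons, *Bases for positive continuous functions*, J. London Math. Soc. **42**, 292 (1990).
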